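\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cs}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Optimal tie-breaker designs for many treatments\\ with limited capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study tie-breaker experiments in which $N$ subjects are allocated to $K$ treatments, each with a fixed number of places. The outcomes are bounded and otherwise arbitrary. For any table $p$ of treatment probabilities, let $\kappa(p)$ be the probability mass outside a maximum spanning tree of the table. We show that no design and no estimator can estimate any average causal effect with precision of larger order than $1+\kappa(p)$. Conversely, every table can be implemented by tie-breakers that give independent fair coins to $\kappa(p)/\log K$ subjects on average, up to a constant. The logarithm disappears when the positive probabilities are bounded away from zero, and in general it cannot be removed. Thus for every score matrix, one linear program finds the best tradeoff between gain and precision to within this factor. For random markets with $q$ places per treatment, an effective sample size of $\rho N$ costs order $\rho^2+\rho^{3/2}/\sqrt q$ per subject.
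\end{abstract}

\section{Introduction}

A company may have hundreds of account managers, each able to look after a few clients. A foundation may pair its scholars with mentors. A school district has a fixed number of seats in each program. In such cases a scoring model can predict how each subject would fare under each treatment, and the places can be filled so as to maximize the predicted total. That allocation says little about causal effects. An investigator who is willing to randomize among nearly optimal allocations needs to know how much can be learned, what it will cost, and which lottery to use.

\citet{ov} answered these questions for two treatments, one assignment variable and a two line regression. Their tie-breaker design randomizes a fraction $\Delta$ of the subjects at a cost of order $\Delta^2$, and they found that sliding scales do no better than fair coins. In this paper we answer the same questions for any number of treatments, any capacities and any scores, with no model for the outcomes.

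The difficulty is that a subject can only move by displacing another one. A lottery may then randomize everybody and still be almost uninformative. Our main result identifies the right measure of its size. Regard the table $p$ of treatment probabilities as a weighted graph joining subjects to treatments, and let $\kappa(p)$ be the weight left after removing a maximum spanning tree. If $\kappa(p)\ge1$, then the greatest precision $n(p)$ available from that table satisfies
\begin{equation}\label{eq:main}
c\,\frac{\kappa(p)}{\log\min(K,m)}\le n(p)\le C\kappa(p),
\end{equation}
where $1/m$ is the smallest positive entry of $p$, and $c$ and $C$ are absolute constants. The upper bound covers all lotteries, all estimators and all weighted average effects. The lower bound uses only independent fair coins and a Horvitz--Thompson estimator.

The theory of tie-breakers has so far concentrated on two treatments. \citet{lo} characterize the optimal designs in the two line model, \citet{mo} allow multivariate regressions, and \citet{ko} consider kernel estimates. \citet{narita}, \citet{ww} and \citet{lee} choose treatment probabilities that balance welfare against the needs of inference. Lotteries in matching markets are used for causal inference by \citet{aanp}, and \citet{budish} show when a table of probabilities can be implemented under exact quotas. These works do not determine how much precision the quotas take away.

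The closest design work that we know of is \citet{wang}, who compares two given matchings by randomizing along the alternating paths and cycles on which they disagree. Here the allocations are not given in advance, and we optimize over all lotteries. Minimax theory with fixed potential outcomes is developed by \citet{sdt} for two treatments and by \citet{khs} for network experiments.

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:upper} proves the upper bound in~\eqref{eq:main} and Section~\ref{sec:coins} proves the lower bound. Section~\ref{sec:sliding} exhibits a lottery that beats all fair coin tie-breakers by a factor of order $\log K$, so that this is the exact order of what more elaborate designs can gain. Section~\ref{sec:cost} reduces the tradeoff with short term gain to a linear program. Section~\ref{sec:gumbel} solves the tradeoff up to constants in random markets. The quadratic cost of Owen and Varian holds there when the experiment has at least about one coin per treatment, and smaller experiments follow a more expensive $3/2$ power law. Section~\ref{sec:discussion} discusses what remains open.

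The distinction between counting subjects and counting coins is an old one. \citet{student} argued that some fifty pairs of twins, each split by a coin toss, would compare raw and pasteurized milk more reliably than the Lanarkshire study had done with twenty thousand children.

\section{Setup}\label{sec:setup}

There are $N$ subjects and $K\ge2$ treatments, one of which may be a control. Treatment $j$ has $q_j\ge1$ places, with $\sum_jq_j=N$. An \emph{allocation} is a matrix $z\in\{0,1\}^{N\times K}$ with row sums $1$ and column sums $q_j$. A \emph{design} $\cd$ is a probability distribution on allocations, and its \emph{table} is $p=\e(z)$. By the Birkhoff--von Neumann theorem, every nonnegative matrix with these margins is the table of some design. We write $a\cdot b=\sum_{ij}a_{ij}b_{ij}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute until Section~\ref{sec:gumbel}.

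Subject $i$ has a fixed potential outcome $y_{ij}\in[-1,1]$ under treatment $j$. We observe $z$ and those $y_{ij}$ with $z_{ij}=1$. A \emph{contrast} is a nonrandom matrix $w$ with zero row sums and $\sum_{ij}|w_{ij}|=2$. Then $w\cdot y$ is a convex combination of individual causal effects $y_{ij}-y_{ik}$. The \emph{precision}, or effective sample size, of a design is
\[
\pre(\cd)=\sup_w\Bigl(\inf_{\hat\tau}\,\sup_y\,\e\bigl((\hat\tau-w\cdot y)^2\bigr)\Bigr)^{-1},
\]
where the infimum is over all estimators. In the spirit of \citet{crump}, a design gets credit for the average effect that it estimates best.

A \emph{coin} is a subject together with a pair of treatments, and a \emph{coin set} is a set of coins with distinct subjects. A \emph{simple tie-breaker} consists of a coin set of some size $d\ge0$ and, for each of the $2^d$ ways to choose one treatment from each pair, an allocation that obeys those choices. To run it, toss the $d$ coins fairly and independently. The other subjects fill the remaining places. If $d\ge1$, put $w_{ij}=1/d$ and $w_{ik}=-1/d$ for each coin $(i,\{j,k\})$. The estimator $2\sum w_{ij}z_{ij}y_{ij}$ is unbiased with variance at most $4/d$. Therefore $\pre\ge d/4$.

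We may also draw one of several designs at random, announce it, and analyze the data conditionally. The table and the precision of such a \emph{mixture} are the averages of those of its components. We let $n(p)$ be the supremum of the precision over mixtures with table~$p$.

The pairs $e=(i,j)$ are the edges of the complete bipartite graph on subjects and treatments. Define
\begin{equation}\label{eq:kappa}
\kappa(p)=\min_{\ct}\sum_{e\notin\ct}p_e,
\end{equation}
where $\ct$ ranges over spanning trees. The minimum is attained at a maximum weight spanning tree, and $\kappa$ is concave in $p$. Suppose that the positive entries of $p$ are at least $1/m$ and form a graph with cycle rank $r$, meaning edges minus vertices plus components. Then $r/m\le\kappa(p)\le r$. Thus $\kappa$ is a weighted form of the residual degrees of freedom in a two-way layout.

The obvious measure of randomization is $U(p)=\sum_i(1-\max_jp_{ij})$. We have
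\begin{equation}\label{eq:U}
U(p)-(K-1)\le\kappa(p)\le U(p).
\end{equation}
Indeed, a spanning tree rooted at a treatment has one parent edge for each subject and $K-1$ other edges, and any choice of one edge per subject extends to a spanning tree. The two measures can be far apart when $K$ is large. If $K=N$ and subject $i$ is equally likely to get treatment $i$ or $i+1$ modulo $N$, then $U=N/2$ while $\kappa=1/2$.

\section{Efficiency of an arbitrary design}\label{sec:upper}

The margins determine $z$ on a spanning tree from its values off the tree. When few edges off the tree are used, large sets of tree edges must switch on and off together.

\begin{theorem}\label{thm:upper}
Every design, and every mixture of designs, with table $p$ has precision at most $C(1+\kappa(p))$.
\end{theorem}

\begin{proof}
By concavity it is enough to treat a single design. Let $\ct$ attain $\kappa=\kappa(p)$. We first partition the $NK$ edges into $B\le C(1+\kappa)$ blocks, on each of which $z$ is constant with probability at least $3/4$.

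Split the edges outside $\ct$ into as few blocks as possible, each being a single edge or having total weight at most $1/4$. Any two of these blocks together weigh more than $1/4$, so there are at most $8\kappa+1$ of them. They have the required property.

For a vertex $v$, let $r_v(z)$ count the edges at $v$ that are used by $z$ and lie outside $\ct$. Then $\sum_v\e(r_v)=2\kappa$. Root $\ct$ and list its vertices in depth first order. Cut the list into as few intervals as possible, each being a single vertex or having $\sum\e(r_v)\le1/8$. There are $J\le32\kappa+1$ intervals. The vertices below a tree edge $e$ form a consecutive stretch $V_e$ of the list. Classify $e$ by the two intervals containing the first and last members of $V_e$. The sets $V_e$ are nested or disjoint, so these pairs of intervals do not cross. Hence there are at most $3J$ classes.

Let $\epsilon_v$ be $1$ for subjects and $-1$ for treatments. Multiply the margin constraint at $v$ by $\epsilon_v$ and sum over $V_e$. The tree edges within $V_e$ cancel, leaving
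\begin{equation}\label{eq:flow}
z_e=\text{const}_e\pm\sum_{v\in V_e}\epsilon_vr_v(z).
\end{equation}
Fix a class. With probability at least $3/4$, each of its two end intervals is a single vertex or has $r_v(z)=0$ throughout. On that event the sum in~\eqref{eq:flow} is the same for all $e$ in the class. One entry $z_e$ then determines the others, so the restriction of $z$ to the class is one of at most two patterns. Split the class into at most four blocks according to the values in those patterns. This completes the partition.

Now fix a contrast $w$ and let $W_b=\sum_{e\in b}|w_e|$ for each block $b$. Take independent uniform signs $\xi_b$ and set $y_e=\mathrm{sign}(w_e)\xi_b$ for $e\in b$. Then $w\cdot y=\sum_bW_b\xi_b$. Call a block unused if $z$ vanishes on it. The data carry no information about the signs of unused blocks, so every estimator has average risk at least
\[
\e\sum_{b\ \text{unused}}W_b^2\ \ge\ \frac1B\Bigl(\e\sum_{b\ \text{unused}}W_b\Bigr)^2.
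\]
The rows of $w$ sum to zero, so $\sum_e|w_e|(1-z_e)\ge1$ for every allocation. The blocks on which $z$ is not constant have expected total $W_b$ at most $1/2$. The last expectation above is therefore at least $1/2$, and $\pre(\cd)\le4B$.
\end{proof}

\section{Fair coins}\label{sec:coins}

For the converse we first show that a table with large $\kappa$ supports exponentially many allocations. Then we show that so large a family must contain a simple tie-breaker with many coins. Exponential lower bounds on the number of matchings in regular bipartite graphs are due to \citet{voorhoeve} and \citet{schrijver}. We need a bound for arbitrary tables and capacities, and we get it by rewarding and penalizing edges at random.

\begin{proposition}\label{prop:entropy}
Every table $p$ is the table of a design with entropy at least $\gamma\kappa(p)$, where $\gamma=1/12800$.
\end{proposition}

\begin{proof}
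Let $\ct$ attain $\kappa=\kappa(p)$. Put $\xi_e=0$ on $\ct$ and let the other $\xi_e$ be independent uniform signs. Let $b_e=\min(p_e,1-p_e)$. Choose $h(\xi)$ to maximize $\xi\cdot h$ over matrices with zero margins and $|h_e|\le b_e$, in such a way that $h(-\xi)=-h(\xi)$. By linear programming duality,
\begin{equation}\label{eq:dual}
\xi\cdot h(\xi)=\min_{\phi,\psi}\sum_{ij}b_{ij}\,|\xi_{ij}-\phi_i-\psi_j|.
\end{equation}
By total unimodularity, the minimum is attained at integers $\phi_i$ and $\psi_j$. Call $(i,j)$ a misfit if $\xi_{ij}\ne\phi_i+\psi_j$.

For $t>0$, let $H_t$ consist of the edges that lie on a cycle of the graph $\{e: p_e>t\}$. Each subject in $H_t$ has two edges of weight above $t$, so $b_e>t$ on $H_t$. Since $\ct$ has maximum weight, $\ct\cap H_t$ is a spanning forest of $H_t$. The cycle rank of $H_t$ is thus $r_t=\#\{e\notin\ct:p_e>t\}$, and $\int_0^\infty r_t\,dt=\kappa$.

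Suppose that $r=r_t\ge1$. Consider the quotient of $\real^{H_t}$ by the vectors $(\phi_i+\psi_j)$. The unit vectors of the $r$ edges outside $\ct$ form a basis, and in that basis $\xi$ is uniform on $\{\pm1\}^r$. Two edges meeting at a vertex of degree two have opposite images. The graph $H_t$ has no leaves, so suppressing its vertices of degree two leaves at most $3r$ edges. The images of all the unit vectors therefore lie on at most $3r$ lines.

If some $\phi,\psi$ leave at most $k=\lfloor r/20\rfloor$ misfits in $H_t$, then the image of $\xi$ lies in the span of $k$ of those lines. Such a span contains at most $2^k$ sign vectors. The probability of this event is at most
\[
\binom{3r}{k}2^{k-r}\le(120e)^{r/20}2^{-r}\le2^{-r/2}<\frac34.
\]
The least number of misfits in $H_t$ thus has mean at least $r_t/80$. The right side of~\eqref{eq:dual} is at least the integral of that number over $t$, and so $\e(\xi\cdot h(\xi))\ge\kappa/80$.

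Given $\xi$, draw $z$ from any design with table $p+h(\xi)$. Then $\e(z)=p$ and $\e(\xi\cdot z)\ge\kappa/80$. The entropy of $z$ is at least its mutual information with $\xi$. For any $\theta>0$, the variational formula for relative entropy bounds that information below by
\[
\theta\,\e(\xi\cdot z)-\e\sum_{e\notin\ct}z_e\log\cosh\theta\ \ge\ \frac{\theta\kappa}{80}-\frac{\theta^2\kappa}2.
\]
Take $\theta=1/80$.
\end{proof}

A family of assignments \emph{shatters} a coin set if every outcome of the coins is obeyed by some member. The next fact is Pajor's form of the Sauer--Shelah lemma \citep{pajor}, for the notion of shattering in \citet{natarajan}. We include its short proof.

\begin{proposition}\label{prop:shatter}
A family $\mathcal A$ of maps from a set $I$ of subjects to the treatments shatters at least $|\mathcal A|$ coin sets on $I$, counting the empty one.
\end{proposition}

\begin{proof}
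This is clear if $I$ is empty. Otherwise fix $i\in I$, and let $\mathcal A_j$ contain the members that give treatment $j$ to $i$, restricted to the other subjects. A coin set shattered by exactly $t\ge1$ of the $\mathcal A_j$ is shattered by $\mathcal A$, and so are $\binom t2$ extensions of it by a coin for $i$. Since $1+\binom t2\ge t$, the result follows by induction.
\end{proof}

\begin{theorem}\label{thm:coins}
Let $p$ be a table with $\kappa(p)\ge1$ whose positive entries are at least $1/m$. There is a mixture of simple tie-breakers with table exactly $p$ and
\[
\e(d)\ge c\,\frac{\kappa(p)}{\log\min(K,m)}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(p)$ and let $\cz$ be the set of allocations supported where $p>0$. Call a coin available if both of its treatments have positive probability. Suppose that $\kappa>0$, that the rows of a set $I$ of subjects determine $z\in\cz$, and that these subjects have at most $D\kappa$ available coins, where $D\ge1$. We claim that some mixture has table $p$ and
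\begin{equation}\label{eq:claim}
\e(d)\ge\frac{\gamma\kappa}{2A},\qquad\text{where } A=\log(2D/\gamma).
\end{equation}

Fix any $a\in\real^{N\times K}$. For a coin set $S$ on $I$ that $\cz$ shatters, let $B(S)$ be the least $B$ for which $\{z\in\cz:a\cdot z\le B\}$ shatters it. Apply Proposition~\ref{prop:shatter} at each level $B$ and integrate against $e^{-B}\,dB$. This gives
\[
\sum_{z\in\cz}e^{-a\cdot z}\le\sum_Se^{-B(S)}\le(1+e^{-A})^{D\kappa}\max_Se^{A|S|-B(S)}.
\]
The factor $(1+e^{-A})^{D\kappa}$ is at most $e^{\gamma\kappa/2}$. By Proposition~\ref{prop:entropy} and Jensen's inequality, the left side is at least $e^{\gamma\kappa-a\cdot p}$. Hence for every $a$ there is a simple tie-breaker, with $d$ coins and table $\tilde p$, such that
\[
Ad-a\cdot(\tilde p-p)\ge\gamma\kappa/2.
\]
There are finitely many simple tie-breakers. By the minimax theorem, one mixture satisfies this inequality on average for all $a$ at once. That forces $\e(\tilde p)=p$ and proves~\eqref{eq:claim}.

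For the bound with $\log m$, let $I$ contain the subjects with a positive entry outside a maximum spanning tree. Their rows determine $z$ by~\eqref{eq:flow}. There are at most $m\kappa$ of them, each with at most $m$ possible treatments, so we may take $D=m^3$.

For the bound with $\log K$, we first merge tiny probabilities by dependent rounding \citep{gandhi}. Fix a most likely treatment for each subject and call it that subject's home. Put $g=1/(8K^2)$ and call an entry small if it lies in $(0,g)$. Suppose that subjects $i$ and $i'$ have the same home $j$, and that $p_{ik}$ and $p_{i'k}$ are both small. Add $t$ to $p_{ik}$ and $p_{i'j}$, and subtract $t$ from $p_{ij}$ and $p_{i'k}$. Here $t$ is random with mean zero and takes the two extreme values that keep both small entries in $[0,g]$. Each such step removes a small entry. We end with a random table $p'$ that has mean $p$ and at most $K^2$ small entries. Each home entry has changed by at most $Kg$, each other entry by at most $g$, and the total of the home entries is still $N-U(p)$.

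By~\eqref{eq:U}, $U(p)\le K\kappa$. A maximum spanning tree $\ct'$ of $p'$ contains every edge of weight above $1/2$. It therefore omits $b\le2U(p)$ home edges and contains $K-1+b$ edges that are not home edges. It follows that
\[
\kappa-\kappa(p')\le\sum_{e\in\ct'}(p'_e-p_e)\le bKg+(K-1+b)g\le\kappa/2.
\]
Also $p'$ has at most $K^2+U(p)/g\le9K^3\kappa$ positive entries away from home, and hence at most $9K^4\kappa(p')$ available coins in all. Apply~\eqref{eq:claim} to $p'$ with $D=9K^4$, and average over $p'$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:coins} together prove~\eqref{eq:main}.

\section{Sliding scales}\label{sec:sliding}

We have shown that any design can be replaced by a mixture of simple tie-breakers without changing anyone's treatment probabilities, at a loss of at most a factor of order $\log K$ in precision. With many treatments, finely graded probabilities really can gain that factor.

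\begin{theorem}\label{thm:sharp}
For arbitrarily large $K$ there is a design with precision at least $c\sqrt K$, such that every simple tie-breaker supported on the positive entries of its table has at most $C\sqrt K/\log K$ coins.
\end{theorem}

\begin{proof}
Let $g_1,g_2,g_3\in\mathrm{SL}_2(\mathbb Z)$ freely generate a free group. Let $G=\mathrm{SL}_2(\mathbb F_\ell)$ for a large prime $\ell$, and put $n=|G|$. \citet[Theorem 1]{bg} prove that if a finite set generates a non-elementary subgroup of $\mathrm{SL}_2(\mathbb Z)$, such as a free group of rank two, then its Cayley graphs on $G$ have a spectral gap bounded below for large $\ell$. Apply this to the elements $g_a^{-1}g_b$. It shows that the operator $P\varphi(x)=\frac13\sum_a\varphi(xg_a)$ has norm at most some constant $\delta<1$ on functions of mean zero. Also, distinct words in $g_1,g_2,g_3$ of length at most $L=\lfloor c\log\ell\rfloor$ remain distinct in $G$, because their entries are smaller than $\ell/2$ in absolute value.

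Take $K=N=n^2+1$, and label both subjects and treatments by $o$ and the pairs $(t,x)\in\{1,\dots,n\}\times G$. Let $X_1$ be uniform on $G$ and $X_{t+1}=X_tg_{a_t}$, with independent uniform $a_t\in\{1,2,3\}$. The design moves subject $o$ to $(1,X_1)$, subject $(t,X_t)$ to $(t+1,X_{t+1})$ for $t<n$, and subject $(n,X_n)$ to $o$. All others get the treatment with their own label.

Consider the effect of moving by $g_1$ versus $g_2$, averaged over subjects $(t,x)$ with $t<n$. Its Horvitz--Thompson estimator is an average of $n-1$ functions of $(X_t,a_t)$, each bounded by $3$. Terms at lag $s\ge1$ have covariance at most $9\delta^{s-1}$. The precision is therefore at least $cn$.

In any allocation supported on this table, the subjects who move lie on a single path through the layers. Given a simple tie-breaker, choose an outcome in which every subject with a coin moves. Suppose that three of them lie in layers $t_1<t_2<t_3\le t_1+L$, and reverse the middle coin. The path still passes through the outer two subjects. These determine all steps between them, so the middle subject's treatment has not changed, a contradiction. Hence $d\le1+2\lceil n/L\rceil$.
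\end{proof}

\section{Cost of experimentation}\label{sec:cost}

Let $x_{ij}$ be the predicted value of giving treatment $j$ to subject $i$. The short term gain of a design is $x\cdot p$. Following \citet{ov}, we value each unit of precision at $\lambda>0$. Define
\[
V(\lambda)=\sup_{\cd}\bigl(x\cdot p+\lambda\,\pre(\cd)\bigr),\qquad
V_{\rm lp}(\lambda)=\max_p\bigl(x\cdot p+\lambda\kappa(p)\bigr),
\]
and let $V_{\rm tb}(\lambda)$ be the maximum of $x\cdot p+\lambda d$ over simple tie-breakers.

\begin{proposition}\label{prop:value}
For all scores, capacities and $\lambda>0$,
\[
V(\lambda)\le V_{\rm lp}(C\lambda)+C\lambda,\qquad
V_{\rm lp}(\lambda)\le V_{\rm tb}(C\lambda\log K)+\lambda,\qquad
V_{\rm tb}(\lambda)\le V(4\lambda).
\]
\end{proposition}

\begin{proof}
The first inequality is Theorem~\ref{thm:upper} and the third is $\pre\ge d/4$. For the second, let $p$ be optimal. If $\kappa(p)<1$, use the best deterministic allocation. Otherwise use the best component of the mixture in Theorem~\ref{thm:coins}.
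\end{proof}

No mixing is needed for this criterion. By~\eqref{eq:kappa}, $V_{\rm lp}$ is the value of a linear program. A violated constraint can be found by computing a maximum spanning tree, so the ellipsoid method solves the program in polynomial time.

As an example, take two treatments of equal capacity with scores $\pm(\beta_2+\beta_3x_i)$, where $\beta_3>0$ and the $x_i$ are equispaced in $[-1,1]$. By~\eqref{eq:U}, replacing $\kappa$ by $U$ changes the objective by at most $\lambda$. The capacities make $\beta_2$ irrelevant, and maximizing subject by subject gives the three level tie-breaker with $\Delta=\min(1,\lambda/(2\beta_3))$. The design of Owen and Varian thus reappears without their regression model.

\section{Gumbel case}\label{sec:gumbel}

The difference between $\kappa$ and $U$ matters in ordinary markets too. Let every treatment have $q$ places, so that $N=Kq$. Let $x_{ij}=\mu_{ij}+\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent standard Gumbel variables, as in the multinomial logit model. The $\mu_{ij}$ are arbitrary numbers with $|\mu_{ij}|\le M$, and constants may now depend on $M$. The investigator sees $x$ before choosing a design. We write $\loss(z)$ for the amount by which $x\cdot z$ falls short of its maximum.

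\begin{theorem}\label{thm:gumbel}
Let $N\to\infty$ with any $K\ge2$ and $(\log N)^2/N\le\rho\le c$. Put $\Psi=\rho^2+\rho^{3/2}/\sqrt q$. With probability tending to one, every design or mixture with precision at least $\rho N$ has expected loss at least $cN\Psi$, and some simple tie-breaker with precision at least $\rho N$ never loses more than $CN\Psi$.
\end{theorem}

For $q=1$, \citet{ap} predicted that merely moving a fraction $\delta$ of the subjects costs order $\delta^3$. Precision is far more expensive than that. The proof conditions on the optimal basis, an idea of \citet{dfm}. For exponential costs and $q=1$, a change of variables based on the same shortest path tree is used by \citet{mordant}.

\subsection*{Prices and slacks}

Let $\sigma(i)$ be the treatment of subject $i$ in the optimal allocation. Give the arc $j\to k$ the length $\min_{\sigma(i)=j}(x_{ij}-x_{ik})$. There are no negative cycles. Let the price $v_j$ be the distance from $j$ to treatment $1$. The slacks
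\[
r_{ik}=(x_{i\sigma(i)}-v_{\sigma(i)})-(x_{ik}-v_k)
\]
are nonnegative, and $\loss(z)=r\cdot z$. Shortest paths are almost surely unique. The one from $j\ne1$ begins with an arc $j\to f(j)$, attained by a \emph{marginal} subject $i(j)$. The map $f$ is a tree rooted at $1$. The moves $(i(j),f(j))$ have zero slack and are called \emph{tight}. All other moves $(i,k)$ with $k\ne\sigma(i)$ are \emph{loose}.

Put $\nu_j=e^{-v_j}/\sum_ke^{-v_k}$, $S_i(\nu)=\sum_ke^{\mu_{ik}}\nu_k$ and $P_{ik}=e^{\mu_{ik}}\nu_k/S_i(\nu)$. With $\alpha=e^{-2M}$ we have $\alpha\nu_k\le P_{ik}\le\nu_k/\alpha$. Given $(\sigma,v)$, define a law $\Pr^*$ by the following independent choices.
\begin{itemize}
\item Each $j\ne1$ picks $i(j)$ uniformly from its subjects, and then $f(j)=k$ with probability $P_{i(j)k}$.
\item Each subject gets a standard exponential $R_i$. Put $R_i'=R_i$, with a second standard exponential added if $i$ is marginal.
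\item Each loose move has slack $\log(1+E_{ik}/R_i')$, where $E_{ik}$ is exponential with rate $P_{ik}$.
\end{itemize}

\begin{proposition}\label{prop:law}
Given $(\sigma,v)$, the marginal subjects, $f$ and the slacks have the law $\Pr^*$ conditioned on $f$ being a tree. With probability tending to one,
\begin{equation}\label{eq:good}
{\Pr}^*(\text{tree})\ge N^{-3},\qquad \sum_j\nu_j^2\le C/K,\qquad\max_j\nu_j\le1-c.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\sigma$, the marginal subjects and a tree $f$. The equations $v_j-v_{f(j)}=x_{i(j)j}-x_{i(j)f(j)}$ and $v_1=0$ determine $v$ with unit Jacobian. Up to null sets, this configuration occurs exactly when all slacks are nonnegative.

For fixed $v$, a constant multiple of $(e^{v_k-x_{ik}})_k$ is a vector of independent exponentials with rates $P_{ik}$. Entry $j$ is smallest with probability $P_{ij}$, and the minimum is then standard exponential. On the logarithmic scale, the density of a tie for smallest between $j$ and $k$ is $\int_0^\infty P_{ij}P_{ik}te^{-t}\,dt=P_{ij}P_{ik}$, and the minimum is then Gamma$(2)$. In both cases the other entries exceed the minimum by independent exponentials. This proves the first claim. It also shows that $(\sigma,v)$ has density $q^{K-1}\Pr^*(\text{tree})\prod_iP_{i\sigma(i)}$.

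Let $Q_{jk}$ be the average of $P_{ik}$ over $\sigma(i)=j$. By the Markov chain tree theorem, $\Pr^*(\text{tree})=\pi_1\prod_{l\ge2}(1-\lambda_l)$, where $\pi$ is stationary for $Q$ and the $\lambda_l$ are its nontrivial eigenvalues. The bounds on $P$ give $\alpha\nu_1\le\pi_1\le\nu_1/\alpha$, $|\lambda_l|\le1-\alpha$ and $|\sum_{l\ge2}\lambda_l|\le1/\alpha$. Schur's inequality gives $\sum|\lambda_l|^2\le\sum_{jk}\nu_jQ_{jk}^2/\nu_k\le\alpha^{-2}$. Expanding $\log(1-\lambda_l)$ shows that $\Pr^*(\text{tree})$ is within constant factors of $\nu_1$.

Since $dv=d\nu/\prod_j\nu_j$, the law of $\nu$ is within constant factors of the law with density proportional to $\nu_1\prod_j\nu_j^{q-1}/\prod_iS_i(\nu)$. Put $\mu_{0j}=0$, so that $S_0=1$, and use
\[
\prod_{i=0}^NS_i^{-1}=N!\int\Bigl(\sum_{i=0}^Nt_iS_i\Bigr)^{-N-1}dt,
\]
where $t$ ranges over the simplex. This writes the latter law as a mixture of laws of normalized vectors $(G_j/a_j)_j$. Here $a_j=\sum_it_ie^{\mu_{ij}}\in[e^{-M},e^M]$, and the $G_j$ are independent gamma variables with shape $q+1$ for $j=1$ and shape $q$ otherwise. With probability tending to one, $G_1\ge1/N$, and by Chebyshev's inequality $\sum G_j\sim N$ and $\sum G_j^2\sim N(q+1)$. These imply $\max G_j\le\frac34\sum G_j$ for large $N$, and~\eqref{eq:good} follows.
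\end{proof}

We now fix $(\sigma,v)$ satisfying~\eqref{eq:good}. A \emph{draw} is a random treatment whose conditional law, given everything revealed so far, lies between $\alpha\nu$ and $\nu/\alpha$. Under $\Pr^*$, each newly revealed $f(j)$ is a draw. Below, $u$ is a constant multiple of $\rho N$. Thus $N^3e^{-cu}\to0$, and $N\Psi$ has the order of $u^2/N+u^{3/2}/(q\sqrt K)$.

\subsection*{The lower bound on loss}

Let $s(z)$ be the number of loose moves in $z$. The edges of $\sigma$ and the tight moves form a spanning tree. Hence $\kappa(p)\le\e(s(z))$ for any design, and the loose moves determine $z$. We show that
\begin{equation}\label{eq:moment}
\e\sum_ze^{s(z)-\theta\,\loss(z)}\le e^{Cu}
\end{equation}
for $\theta=2N/u$, and also for $\theta=q\sqrt{K/u}$ when $u\le c_1K$, where $c_1$ is a small constant. By Markov's inequality, $s(z)\le\theta\,\loss(z)+C'u$ then holds for all $z$ with probability tending to one. Take $u$ to be a small enough multiple of $\rho N$ that Theorem~\ref{thm:upper} forces $\kappa(p)\ge2C'u$. The expected loss is then at least $C'u/\theta$. This gives the lower bound, since $u^2/N$ is the dominant term when $u>c_1K$.

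Given the tree and the marginal subjects, the rows are independent. A loose slack has density at most $2P_{ik}e^t$ at $t$, so $\e(e^{-\theta r_{ik}})\le4P_{ik}/\theta$ for $\theta\ge2$. The allocations with $s$ loose moves therefore contribute at most $\binom Ns(4e/\theta)^s$ to~\eqref{eq:moment}. Summing over $s$ settles the case $\theta=2N/u$. For the second value of $\theta$, it shows that the terms with $s>K$ sum to at most $1$.

Each remaining $z$ other than the optimum has $\ell\le2K$ moves, of which $s\ge1$ are loose. Decompose the moves into closed trails on the treatments and cut after each loose move. This gives $s$ strings, each made of some tight moves and then one loose move. We recover $z$ from the starting treatments, the lengths (at most $\binom\ell s$ choices), the last subjects ($q^s$ choices), and the permutation saying which string follows which. The $s!$ permutations cancel the $s!$ ways to number the strings. Each start $j$ is the target of one loose move and so contributes a factor of at most $4\nu_j/(\alpha\theta)$, which we sum over $j$.

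The tight moves must leave from distinct treatments. Given the starts and lengths, this requires $k=(\ell-2s)_+$ successive draws to be distinct. With probability $\alpha$ each draw is an independent sample from $\nu$, and $b$ such samples are distinct with probability at most $e^{-b(b-1)/(2K)}$. So the requirement has $\Pr^*$ probability at most $Ce^{-ck^2/K}\le Ce^{8cs-c\ell^2/K}$. The total contribution from a given $\ell$ is at most
\[
CN^3e^{-c\ell^2/K}\sum_s\binom\ell s\Bigl(\frac{Cq}\theta\Bigr)^s
\le CN^3\exp\Bigl(C\ell\sqrt{u/K}-c\ell^2/K\Bigr)\le e^{Cu}.
\]
Summing over $\ell\le2K$ proves~\eqref{eq:moment}.

\subsection*{The upper bound on loss}

We construct a table with entries in multiples of $1/2$ or $1/3$, with cycle rank at least $cu$ and expected loss $O(N\Psi)$. Theorem~\ref{thm:coins} then supplies a simple tie-breaker on its support with $cu$ coins. Slacks are nonnegative, so no allocation on that support loses more than three times what the table loses. Taking $u$ to be a large multiple of $\rho N$ will finish the proof. We work under $\Pr^*$ and ignore events of probability $O(e^{-cu})$, as~\eqref{eq:good} allows.

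Give subject $i$ a Poisson clock of rate $R_i$, whose rings name independent treatments with law $P_{i\cdot}$. Take the first ring that names $k$ to occur at time $E_{ik}/R_i$. The clocks are independent of $f$, and a ring at time $t$ naming $k$ shows that $r_{ik}\le t$.

\emph{The case $u\le c_1K$.} Put $T=\lceil u\rceil$ and $L=\lfloor\eta\sqrt{K/T}\rfloor$. We choose $\eta$ small, and then $c_1$ so small that $L$ is large. A \emph{trial} starts from a draw $j_1$ and follows $j_2=f(j_1),\dots,j_{2L}$, marking each treatment. Treatment $1$ is marked initially. The trial stops early if a draw is already marked, or if marking it would bring the $\nu$-mass marked in this trial above $20C_0L/K$. Here $C_0$ is a constant with $\sum\nu_j^2/\alpha\le C_0/K$.

The second kind of stop has probability at most $1/10$, by Markov's inequality. We will run at most $8T$ trials, so the marked mass stays below $CTL/K$. The first kind of stop thus has probability at most $CTL^2/K\le C\eta^2\le1/10$.

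Call a completed trial a \emph{segment} if its first half has mass at least $\alpha L/(8K)$ and the clocks of the $qL$ subjects in its second half have total rate at least $qL/2$. Each draw has $\nu_j\ge1/(2K)$ with probability at least $\alpha/2$. For large $L$, each trial therefore yields a segment with conditional probability at least $1/2$. We get $T$ segments from $4T$ trials started at independent samples from $\nu$.

Say that a trial \emph{lands} in a segment if it is stopped, at its second or a later draw, by a treatment in that segment's first half. Each draw is reached with probability at least $4/5$. Given $aT$ segments, a trial lands in one of them with probability at least
\[
\tfrac45(2L-1)\,\alpha\cdot aT\,\frac{\alpha L}{8K}\ge ca.
\]

Given a set $\cs$ of at least $aT$ segments, with $a$ constant, we build a tour as follows. Start at any member. Run trials from the treatments named by successive new rings of the clocks in the current segment's second half. When a trial lands in an unvisited member of $\cs$, that member becomes current. Within $T$ trials we visit $a'T$ members, for a constant $0<a'\le a/4$. Then, within $T$ more trials from the last of these, we land in one of the first $a'T/2$. This closes a cycle of moves through distinct treatments, and so defines an allocation. The cycle passes through the $L$th treatment of at least $a'T/2$ segments. Its only loose moves are those that leave segments.

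Build one tour $z$ from all $T$ segments, and a second tour $z'$ from the segments on the first. Each loses at most the sum of $4T$ exponential waiting times with rates at least $qL/2$. This is $O(T/(qL))=O(u^{3/2}/(q\sqrt K))$. Every loose move of $z'$ leads to a treatment not on $z$. Deleting all of these moves leaves the union of the two cycles connected, because the tours share the $L$th treatment of each segment on $z'$. The average of $z$, $z'$ and the optimal allocation therefore has cycle rank at least $cT$.

\emph{The case $u>c_1K$.} Put $T=\lceil u\rceil+2K$ and $g=\lfloor\eta N/T\rfloor$, for a new small constant $\eta$. Then $1\le g\le q$ when $\rho$ is small. Form $\lfloor q/g\rfloor$ disjoint groups of $g$ subjects in each treatment. Call a group fast if its clocks have total rate at least $g/2$. This has probability at least $1/2$.

We walk from one fast group to another. When a ring in the current group names a different treatment that has an unexamined group, we examine one such group. If it is fast, then the subject who rang moves there and that group becomes current. The first fast group is found in the same way, using samples from $\nu$ in place of rings.

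In $C_1T$ rings, at most $2C_1\eta K$ treatments run out of groups. By~\eqref{eq:good} and the Cauchy--Schwarz inequality, their mass is at most $C\sqrt{C_1\eta}$. Since $\max\nu_j\le1-c$, each ring succeeds with probability at least a constant that does not depend on $C_1$, once $\eta$ is small enough. For large $C_1$ we obtain $T$ moves by distinct subjects, with total slack $O(T/g)=O(u^2/N)$. Erasing the loops of this walk leaves fewer than $K$ moves. The erased loops define an allocation with more than $T-K$ moves. Its average with the optimal allocation has cycle rank at least $T-2K\ge u$. This completes the proof of Theorem~\ref{thm:gumbel}.\qed

\section{Discussion}\label{sec:discussion}

An investigator with a proposed table of probabilities can find its effective sample size, up to the factors in~\eqref{eq:main}, from one spanning tree computation. When there are many more randomized subjects than treatments, counting those subjects is adequate. Otherwise that count can be badly misleading, and the budget should be spent on creating cycles in the table.

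Several questions remain. Our constants are not tuned for numerical use. The best table can be found in polynomial time, but we have not shown this for the tie-breakers of Theorem~\ref{thm:coins}. Theorem~\ref{thm:sharp} shows that counting fair coins must lose a logarithm. It leaves open whether some other lottery always attains precision of order $\kappa(p)$. Finally, Theorem~\ref{thm:upper} applies to every contrast, whereas our designs estimate the average effect for the subjects who get coins. The best design for a contrast named in advance is not determined here.

\begin{thebibliography}{99}
\bibitem[Abdulkadiroglu et~al.(2017)]{aanp} A. Abdulkadiroglu, J. D. Angrist, Y. Narita and P. A. Pathak. Impact evaluation in matching markets with general tie-breaking. NBER Working Paper 24172, 2017.
\bibitem[Aldous and Percus(2003)]{ap} D. Aldous and A. G. Percus. Scaling and universality in continuous length combinatorial optimization. \emph{Proc. Natl. Acad. Sci.}, 100:11211--11215, 2003.
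\bibitem[Bourgain and Gamburd(2008)]{bg} J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$. \emph{Annals of Mathematics}, 167:625--642, 2008.
\bibitem[Budish et~al.(2013)]{budish} E. Budish, Y.-K. Che, F. Kojima and P. Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review}, 103:585--623, 2013.
\bibitem[Crump et~al.(2009)]{crump} R. K. Crump, V. J. Hotz, G. W. Imbens and O. A. Mitnik. Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96:187--199, 2009.
\bibitem[Dyer et~al.(1986)]{dfm} M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid. On linear programs with random costs. \emph{Mathematical Programming}, 35:3--16, 1986.
\bibitem[Gandhi et~al.(2006)]{gandhi} R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53:324--360, 2006.
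\bibitem[Kandiros et~al.(2026)]{khs} V. Kandiros, C. Harshaw and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Kluger and Owen(2023)]{ko} D. M. Kluger and A. B. Owen. Kernel regression analysis of tie-breaker designs. \emph{Electronic Journal of Statistics}, 17(1), 2023.
\bibitem[Lee et~al.(2026)]{lee} J. Lee, J. Sundberg, P. Welle and B. Wilder. Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169, 2026.
\bibitem[Li and Owen(2023)]{lo} H. H. Li and A. B. Owen. A general characterization of optimal tie-breaker designs. \emph{Annals of Statistics}, 51(3), 2023.
\bibitem[Mordant(2026)]{mordant} G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
\bibitem[Morrison and Owen(2024)]{mo} T. P. Morrison and A. B. Owen. Multivariate tie-breaker designs. \emph{Electronic Journal of Statistics}, 18(2), 2024.
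\bibitem[Narita(2021)]{narita} Y. Narita. Incorporating ethics and welfare into randomized experiments. \emph{Proc. Natl. Acad. Sci.}, 118(1), 2021.
\bibitem[Natarajan(1989)]{natarajan} B. K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4:67--97, 1989.
\bibitem[Owen and Varian(2020)]{ov} A. B. Owen and H. Varian. Optimizing the tie-breaker regression discontinuity design. \emph{Electronic Journal of Statistics}, 14(2), 2020. arXiv:1808.07563.
\bibitem[Pajor(1985)]{pajor} A. Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, Paris, 1985.
\bibitem[Schrijver(1998)]{schrijver} A. Schrijver. Counting 1-factors in regular bipartite graphs. \emph{Journal of Combinatorial Theory B}, 72:122--135, 1998.
\bibitem[Student(1931)]{student} Student. The Lanarkshire milk experiment. \emph{Biometrika}, 23:398--406, 1931.
\bibitem[Sudijono et~al.(2026)]{sdt} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
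\bibitem[Voorhoeve(1979)]{voorhoeve} M. Voorhoeve. A lower bound for the permanents of certain $(0,1)$-matrices. \emph{Indagationes Mathematicae}, 41:83--86, 1979.
\bibitem[Wang(2026)]{wang} C. Wang. Experimental design for matching. arXiv:2601.21036, 2026.
\bibitem[Wilder and Welle(2024)]{ww} B. Wilder and P. Welle. Learning treatment effects while treating those in need. arXiv:2407.07596, 2024.
\end{thebibliography}

\end{document}
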